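# Plug-in Estimators versus Mean Matching under Covariate Shift: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *covariate shift*, a test mean can be estimated by reweighting the training labels so that feature means match, or by averaging over the test inputs a predictor fitted to the training sample alone. We determine the best convergence exponent of the second approach, over all learning rules, in every infinite-dimensional Banach feature space of type 2. When the regression function is linear in the features, mean matching converges at rate $n^{-1/2}$. The best plug-in estimator converges at rate $n^{-q/4+o(1)}$, where $q\in(1,2]$ is conjugate to the cotype index of the space. We also find the exponent under misspecification. For $\ell_1$-bounded regression and two-layer networks in high dimension $p$, the best plug-in rate is exactly $(\log p/n)^{1/4}$, against $(\log p/n)^{1/2}$ for mean matching.

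## 1. Introduction

Labelled data are often collected from one population and used to answer questions about another. Under *covariate shift* (Shimodaira, 2000) the two populations share the conditional law of the output, and the most basic quantity to estimate is the mean test output. There are two standard approaches. Kernel mean matching (KMM; Huang et al., 2007) looks at the test inputs and reweights the training sample so that the feature means agree. A *plug-in* estimator fits a predictor to the training sample alone and averages it over the test inputs.

Yu & Szepesvári (2012) compared the two. For $n$ labels and a regression function of regularity $\theta$, they proved the rate $n^{-\frac{\theta}{2(\theta+2)}}$ for KMM. This becomes $n^{-1/2}$ for functions in the reproducing kernel Hilbert space (RKHS), while their plug-in bound never improves on $n^{-1/4}$. They attributed the difference to KMM's access to the test sample during learning, and their conclusion is still quoted (Lang et al., 2026).

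That conclusion rests on two upper bounds, and in an RKHS the gap is now known to disappear: lightly regularized kernel ridge regression is itself a form of mean matching (Hirshberg et al., 2019; Kallus, 2020; Bruns-Smith et al., 2023). Plug-in estimators are also optimal on many smoothness classes (Goldstein & Messer, 1992; García Meixide et al., 2026), and they compete with reweighting when the density ratio lies in a prescribed class (Kim et al., 2022). The impossibility result of Bickel & Ritov (2003) requires the estimator to be rate-optimal for the whole function as well. We know of no lower bound that separates *all* plug-in estimators from mean matching.

We therefore ask how much a learner must lose by not seeing the test inputs. Yu & Szepesvári remark that their concentration inequality holds beyond Hilbert spaces, and their KMM rate indeed holds in every feature space of type 2. We prove in Theorem 1 that, in every such space of infinite dimension, the best plug-in rate is

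$$n^{-\frac{q\theta}{4(\theta+q)}+o(1)},$$

where $q\in(1,2]$ is conjugate to the cotype index. At $q=2$ this is the KMM rate, and for every $q<2$ it is polynomially slower. Theorem 4 treats $\ell_1$-bounded regression up to constants. There the gap between the exponents $1/2$ and $1/4$ is real for every learning rule.

The lower bounds allow nonlinear, unbounded and randomized predictors, and any number of test inputs. The general upper bound is an existence result, and we do not claim an efficient algorithm for it.

## 2. Preliminaries

We state the problem and recall what existing arguments give.

### 2.1. Problem Setup

We observe $n$ i.i.d. training pairs $(X_i,Y_i)$ with $|Y_i|\le1$, and an independent sample of $n_{\rm te}\ge n$ test inputs. The training and test input laws are $P$ and $Q$, and $\hat Q$ is the empirical test measure. We write $Qf=\int f\,dQ$, $\|\cdot\|_P$ for the $L^2(P)$ norm, and $|\cdot|$ for the Euclidean norm.

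**Assumption 1 (Covariate shift assumption)** *The conditional law of $Y$ given $X$, with mean $m(X)$, is the same in both populations. Moreover $\beta:=dQ/dP\le B$ for a fixed $B>1$.*

The target is $\mathbb EY^{\rm te}=Qm$. We identify an input with its feature vector. A Banach space has *type* $s$ if

$$\Big(\mathbb E\big\|\textstyle\sum_i\sigma_iz_i\big\|^2\Big)^{1/2}\le C\big(\sum_i\|z_i\|^s\big)^{1/s}$$

for all finite families $(z_i)$, where the $\sigma_i$ are independent uniform signs. It has *cotype* $s$ if the reverse inequality holds with some positive constant.

**Assumption 2 (Type assumption)** *The inputs lie in the unit ball $\mathcal X$ of a separable real Banach space $E$ of type 2.*

Elements of the dual $E^*$ are functions on $\mathcal X$ and play the role of the RKHS.

**Assumption 3 (Approximation assumption)** *For some $\theta>0$ and all $R\ge1$,*

$$\mathcal A_2(m,R):=\inf_{\|u\|_{E^*}\le R}\|m-u\|_P\le R^{-\theta/2}.$$

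*The value $\theta=\infty$ means that $\mathcal A_2(m,1)=0$.*

A *plug-in rule* is any measurable, possibly randomized, map from the training sample to a function $\hat m:\mathcal X\to\mathbb R$. Its risk is $\mathbb E|\hat Q\hat m-Qm|$. Let $\mathcal R_n(E,\theta)$ be the infimum over rules of the worst risk under Assumptions 1–3. The supremum over $Q$ is outside the expectation, so the rule faces one test population, fixed before sampling.

Constants $c,C$ may depend on $B$, on $E$, and on the type exponent in use. The symbol $\lesssim$ hides a factor $C\log^Cn$. Throughout, $n$ is large.

### 2.2. Mean Matching without a Kernel?

Let $\hat\beta$ minimize

$$\hat L(\alpha):=\Big\|\frac1n\sum_i\alpha_iX_i-\int x\,\hat Q(dx)\Big\|_E\quad\text{over }\alpha\in[0,B]^n.$$

For any weights $\alpha$ and any function $u$,

$$\begin{aligned}\frac1n\sum_i\alpha_iY_i-\hat Qm={}&\frac1n\sum_i\alpha_i(Y_i-m(X_i))+\Big[\frac1n\sum_i\alpha_iu(X_i)-\hat Qu\Big]\\&+\Big[\frac1n\sum_i\alpha_i(m-u)(X_i)-\hat Q(m-u)\Big].\end{aligned}\tag{1}$$

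Take $\alpha=\hat\beta$ and $u\in E^*$. The expected absolute values of the three terms are at most $B/\sqrt n$, $\|u\|\,\mathbb E\hat L(\hat\beta)$ and $2B\|m-u\|_P$. The true weights $\beta(X_i)$ are feasible, so symmetrization and type 2 give $\mathbb E\hat L(\hat\beta)\le C/\sqrt n$. Since $\mathbb E|\hat Qm-Qm|\le n^{-1/2}$,

$$\mathbb E\Big|\frac1n\sum_i\hat\beta_iY_i-Qm\Big|\le C\inf_{R\ge1}\Big\{\mathcal A_2(m,R)+\frac R{\sqrt n}\Big\}\le Cn^{-\frac\theta{2(\theta+2)}}.\tag{2}$$

This is the argument of Yu & Szepesvári (2012). For balancing in the $\ell_\infty$ norm, see Athey et al. (2018).

### 2.3. A Better Plug-in Estimator?

In a Hilbert space, ridge regression achieves (2) as well.

**Lemma 1** *Let $\mathcal H$ be a separable RKHS with a measurable kernel bounded by 1. Suppose the responses $Y_i$ have regression function $f\in L^2(P)$ and conditional variance at most 1. Let $\hat f$ minimize $\sum_i(Y_i-v(X_i))^2+\|v\|_{\mathcal H}^2$. Then for every $v\in\mathcal H$,*

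$$\mathbb E|\hat Q(\hat f-f)|\le C\Big(\|f-v\|_P+\frac{1+\|v\|_{\mathcal H}}{\sqrt n}\Big).$$

*Proof:* The normal equations give $\hat Q\hat f=\frac1n\sum_i\alpha_iY_i$, where $\alpha\in\mathbb R^n$ minimizes $\hat L(\alpha)^2+|\alpha|^2/n^2$ and $\hat L$ is computed in $\mathcal H$ (Hirshberg et al., 2019, Lemma 1). Comparison with the true weights yields $\mathbb E\hat L(\alpha)^2\le C/n$ and $\mathbb E|\alpha|^2\le Cn$. Now use (1) with $f,v$ in place of $m,u$, applying Cauchy–Schwarz to the last term. ∎

### 2.4. Cotype

Let $E$ be infinite-dimensional and of type 2. Define its *cotype index* and the conjugate exponent by

$$r:=\inf\{s:E\text{ has cotype }s\},\qquad q:=\frac r{r-1}.$$

We use two classical facts.

- We have $2\le r<\infty$, and for every $N$ there is a linear map $J:\ell_r^N\to E$ with $\frac12\|z\|_r\le\|Jz\|\le\|z\|_r$ (Maurey & Pisier, 1976).
- If $E$ has cotype $s$, then $E^*$ has type $s/(s-1)$ (Pisier, 1982). Hence $E^*$ has every type $q_0\in(1,q)$, and it has type $q$ if $E$ has cotype $r$.

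For $2\le r<\infty$, the spaces $\ell_r$, $L_r$ and the Schatten class $S_r$ have type 2 and cotype index $r$, and the index is attained (Tomczak-Jaegermann, 1989). They model regression with coefficients bounded in $\ell_q$, $L_q$ and $S_q$.

## 3. Motivation

Suppose the owner of a labelled data set releases a predictor, which each user averages over their own population. The label might be a medical outcome or the loss of a fixed classifier. This arrangement is convenient because the training data stay in one place and nothing is refitted.

The owner may undersmooth, debias or calibrate the predictor in any way, even at the expense of its individual predictions. The quantity $\mathcal R_n(E,\theta)$ is the best guarantee obtainable by all such means. Comparing it with (2) shows when reweighting separately for each user saves labels.

## 4. Theoretical Analysis

This section determines the plug-in rate.

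### 4.1. The population version

Suppose for a moment that $P$ has finite support, that the rule is told $P$, and that $\hat m$ is averaged over $Q$ itself. The predictor

$$\hat m(x)=\frac1{nP(x)}\sum_{i:X_i=x}Y_i$$

satisfies $Q\hat m=\frac1n\sum_i\beta(X_i)Y_i$. Its risk is at most $\sqrt{B/n}$ for every $m$ and $Q$, although it can be useless in $L^2$. Lower bounds for regression therefore do not settle our problem. We will exploit the rule's ignorance of $P$, using two tools.

**Lemma 2** *Let $P$ have finite support, let $|h|\le1$, and put $\eta=(B-1)/(B+1)$. There are probability measures $Q_\pm\le BP$ and numbers $c_\pm>0$ with $c_++c_-=2$ such that*

$$P(hg)=\frac{c_+Q_+g-c_-Q_-g}{2\eta}\quad\text{for all }g.$$

*In particular, if a rule has risk at most $\epsilon$ for every $Q\le BP$, then*

$$\mathbb E\big|P\big(h(\hat m-m)\big)\big|\le\epsilon/\eta.\tag{3}$$

*Proof:* Set $c_\pm Q_\pm=(1\pm\eta h)P$. For (3), Jensen's inequality shows that $\mathbb E|Q(\hat m-m)|$ is at most the risk. ∎

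The second tool extracts the linear term of a power series. For every integer $D\ge1$ there is a function $\varphi$ on $[0,1]$ with

$$|\varphi|\le6D^4,\qquad\int_0^1\varphi(t)\,t^j\,dt=\mathbf 1\{j=1\}\quad(0\le j\le D).\tag{4}$$

Take $\varphi=\sum_{j\le D}(2j+1)\mathsf L_j'(0)\mathsf L_j$, where the $\mathsf L_j$ are the Legendre polynomials shifted to $[0,1]$. They satisfy $|\mathsf L_j|\le1$, $|\mathsf L_j'(0)|=j(j+1)$ and $\int\mathsf L_j^2=1/(2j+1)$.

### 4.2. The empirical version

**Theorem 1** *Let $E$ be infinite-dimensional. Under Assumptions 1–3, for every $\theta\in(0,\infty]$,*

$$\mathcal R_n(E,\theta)=n^{-\frac{q\theta}{4(\theta+q)}+o(1)},$$

*where the fraction is $q/4$ at $\theta=\infty$. If $E$ has cotype $r$, the upper and lower bounds match up to a power of $\log n$.*

The theorem follows from two bounds at a fixed radius. Together they say that for plug-in rules the term $R/\sqrt n$ in (2) must be raised to the power $q/2$.

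**Theorem 2** *Let $E$ be infinite-dimensional and of type 2. Let $1\le R\le\sqrt n$ and $a=(R/\sqrt n)^{q/2}$. Every plug-in rule has risk at least $ca/\log^{18}n$ on some instance satisfying Assumptions 1–2 with $\|m\|_{E^*}\le R$ and $\|m\|_P\le a$.*

**Theorem 3** *Suppose $E^*$ has type $q_0\in(1,2]$, and let $1\le R\le\sqrt n$. There is a plug-in rule such that, under Assumptions 1–2,*

$$\mathbb E|\hat Q\hat m-Qm|\lesssim\mathcal A_2(m,R)+(R/\sqrt n)^{q_0/2}.$$

*Proof of Theorem 1:* For $\theta<\infty$, apply Theorem 2 with $R=n^{q/(2(\theta+q))}$, so that $a=R^{-\theta/2}=n^{-q\theta/(4(\theta+q))}$. The hard instance satisfies Assumption 3, because $\mathcal A_2(m,R')$ is zero for $R'\ge R$ and at most $a$ otherwise.

For the upper bound, apply Theorem 3 with $R=n^{q_0/(2(\theta+q_0))}$ and let $q_0\uparrow q$. If $E$ has cotype $r$, take $q_0=q$. For $\theta=\infty$, take $R=1$ in both theorems. ∎

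### 4.3. The lower bound

We show that a rule's response to a very weak coefficient is essentially linear. For Hadamard features, this linear response is carried by the training inputs, as in Section 4.1, and it cannot be scaled correctly when their masses are unknown. Moment matching is a classical device (Lepski et al., 1999), and Zeng et al. (2024) apply it to unknown cell masses in causal inference.

*Proof of Theorem 2:* Put

$$L=\log n,\qquad D=\lceil L^2\rceil,\qquad k=\lfloor na^2\rfloor\in[1,n],\qquad b=\frac1{12L\sqrt n},$$

and take $\varphi$ from (4). Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$.

**Step 1: the instances.** Let $N\in[n,2n)$ be a power of two, and let $(\chi_j(x))_{j,x\in[N]}$ be a Hadamard matrix. Its entries are signs, and

$$\frac1N\sum_j\chi_j(x)\chi_j(x')=\mathbf 1\{x=x'\}.\tag{5}$$

Identify $x\in[N]$ with the point $N^{-1/r}J(\chi_1(x),\dots,\chi_N(x))$ of $\mathcal X$. Let $\mathcal M$ consist of the functions $m=\sum_jc_j\chi_j$ on $[N]$ with

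$$\|m\|_\infty\le3bL\sqrt k,\qquad\|(c_j)\|_q\le3bLk^{1/q}.$$

Such a function is bounded by $a/4$. By Hahn–Banach it extends to an element of $E^*$ of norm at most $2N^{1/r}\|(c_j)\|_q\le\sqrt n\,(k/n)^{1/q}\le R$.

Labels are signs with mean $m$. Suppose the rule has risk at most $\epsilon\le1$ for all $m\in\mathcal M$, all $P$ on $[N]$ and all $Q\le BP$.

Given a nonzero $w\in[0,2]^N$, let $P(x)\propto w_x$. Draw independent counts $\nu_x\sim{\rm Poisson}(4w_x)$, and list $\nu_x$ copies of each $x$ in uniformly random order. If the list has at least $n$ entries, its first $n$ entries are an i.i.d. sample from $P$. We label them and run the rule. If the list is shorter, or if $m\notin\mathcal M$, we set $\hat m=0$. Applying (3) to the indicator of $x$ gives, for all fixed $w$ and $m$,

$$w_x\,\mathbb E|\hat m(x)|\le CN.\tag{6}$$

**Step 2: a random instance and a test.** Draw independently $w_x$ and $t_l$ uniform on $[0,1]$, uniform signs $\sigma_l$, and $I_l$ uniform on $[N]$, for $x\in[N]$ and $l\le k$. Put

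$$m=b\sum_{l\le k}t_l\sigma_l\chi_{I_l},\qquad h=\sum_{l\le k}\varphi(t_l)\sigma_l\chi_{I_l},$$

$$\zeta(w)=we^{4w}\varphi(w),\qquad T(g)=\frac1N\sum_x\zeta(w_x)h(x)g(x).$$

Let $m^-$ be $m$ without its $k$-th term. Let $\mathcal G$ be the event that $\|m^-\|_\infty\le bL\sqrt k$ and that no index occurs more than $L$ times among $I_1,\dots,I_{k-1}$. Its complement has probability at most $2Ne^{-L^2/2}+N/\lceil L\rceil!$, which is negligible. On $\mathcal G$,

$$m_t:=m^-+bt\sigma_k\chi_{I_k}\in\mathcal M\qquad\text{for all }t\in[-2,2].$$

The probability of a short list is also negligible, since the counts are i.i.d. with mean 2.

By (4), $\mathbb E[h(x)m(x)]=kb$, and $\mathbb E\zeta(w_x)-1$ is negligible. Hence $\mathbb ET(m)=(1+o(1))kb$. Also $\mathbb E\|h\|_\infty\le CD^4\sqrt{kL}$, so (3), applied conditionally on the parameters, gives

$$\mathbb E|T(\hat m)-T(m)|\le C\epsilon D^8\sqrt{kL}+\text{negligible}.$$

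We will show that $\mathbb ET(\hat m)$ is negligible. It then follows that $\epsilon\ge cb\sqrt k/(D^8\sqrt L)\ge ca/L^{18}$.

By symmetry in $l$ and by (6), it is enough to show that

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\varphi(t_k)\,\sigma_k\chi_{I_k}(x)\,\zeta(w_x)\,\hat m(x)\big]\tag{7}$$

is negligible, uniformly in $x$.

**Step 3: only the linear response survives.** Fix all parameters except $t_k$, in the event $\mathcal G$. Write $\mathbb E_t$ for expectation under the regression function $m_t$. Put $W_i=Y_i/(1+Y_im^-(X_i))$, so that $|W_i|\le2$. Then

$$F(t):=w_x\mathbb E_t\hat m(x)=w_x\mathbb E_0\Big[\hat m(x)\prod_{i\le n}\big(1+tb\sigma_k\chi_{I_k}(X_i)W_i\big)\Big]$$

is a polynomial in $t$. For complex $|z|\le2$ and real $|v|\le2$,

$$|1+zbv|\le(1+bv\operatorname{Re}z)\,e^{32b^2}.$$

Since $nb^2\le1$, the bound (6) for $m_{\operatorname{Re}z}$ gives $|F(z)|\le CN$ on this disc. By Cauchy's estimate, the $j$-th coefficient of $F$ is at most $CN2^{-j}$ in absolute value. So by (4), $\int_0^1\varphi F$ differs negligibly from

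$$F'(0)=w_xb\sigma_k\,\mathbb E_0\Big[\hat m(x)\sum_{i\le n}\chi_{I_k}(X_i)W_i\Big].$$

The law defining $\mathbb E_0$ does not involve $\sigma_k$ or $I_k$. Averaging over $I_k$ with (5), we find that (7) differs negligibly from

$$b\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\zeta(w_x)\,\mathbb E_0H\big],\qquad H:=\hat m(x)\sum_{i\le n:\,X_i=x}W_i.$$

**Step 4: the linear response cancels.** Fix $m^-$ and all masses except $w_x$. The numbers $A_j=\mathbb E_0[H\mid\nu_x=j]$ do not depend on $w_x$, and $A_0=0$. Applying (6) with $w_x=2$ gives $|A_j|\,8^j/j!\le CNj$. Therefore

$$\int_0^1\zeta(w_x)\,\mathbb E_0H\,dw_x=\sum_{j\ge1}A_j\frac{4^j}{j!}\int_0^1w^{j+1}\varphi(w)\,dw.$$

The terms with $j<D$ vanish by (4). The others total at most $CND^4\sum_{j\ge D}j2^{-j}$ in absolute value, which is negligible. ∎

### 4.4. The upper bound

In this subsection we write $q$ for $q_0$ and put $a=(R/\sqrt n)^{q/2}$. Note that $na^2\ge R^2\ge1$.

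Our predictor is a nonlinear pilot plus a ridge correction, a form reminiscent of the lava estimator of Chernozhukov et al. (2017). Since $E$ supplies no kernel, we must learn one that captures the pilot's error. The main step shows that this error cannot be large in many directions.

For a linear map $V:\mathbb R^d\to E$, put $\ell(V)=(\mathbb E\|V\gamma\|^2)^{1/2}$ with $\gamma\sim N(0,I)$. By Jensen's inequality, $\ell(V)$ is monotone in the covariance of $V\gamma$.

**Lemma 3** *Let $u$ be a centered random element of $E^*$ with finitely many values and $\|u\|\le2R$. Suppose $f=V^*u\in\mathbb R^d$ has covariance $\lambda I$ with $\lambda\ge n^{-2}$. Suppose also that $f=s+s'$, where*

$$\mathbb E\exp\langle z,s\rangle\le\exp(|z|^2/16)\ \text{ for all }z,\qquad\mathbb E|s'|^2\le\lambda d/8.$$

*Then $\lambda\lesssim(R\,\ell(V)/d)^q$.*

We add about $1/\lambda$ independent copies of $f$ and observe the sum in Gaussian noise. The error in recovering the sum is nearly of order $d$, while type $q$ bounds it from above. Isolating the first Hermite term by a signed average of noise operators is an idea from Pisier's work on $K$-convexity (see Pisier, 1989).

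*Proof:* The hypotheses give $\lambda d\le2\mathbb E|s|^2+2\mathbb E|s'|^2\le d/4+\lambda d/4$, so $\lambda\le1$.

**Step 1: one copy.** Let $y=f+\gamma$, with $\gamma$ standard Gaussian and independent of $(u,s)$. The mutual information satisfies $I(s;y)\le I(f;y)\le\lambda d/2$. The Donsker–Varadhan inequality with $z=8\mathbb E[s|y]$ gives

$$4\,|\mathbb E[s|y]|^2\le{\rm KL}(P_{s|y}\|P_s).$$

Thus $\mathbb E|\mathbb E[s|y]|^2\le\lambda d/8$, and so $\mathbb E|\mathbb E[f|y]|^2\le\lambda d/2$. The residual $\psi(f,\gamma):=f-\mathbb E[f|y]$ therefore has a covariance $\Gamma$ with

$$\Gamma\preceq\lambda I,\qquad\operatorname{tr}\Gamma\ge\lambda d/2.$$

Since $\mathbb E\psi y^\top=0$ and $\mathbb E\psi f^\top=\Gamma$, we have $\mathbb E\psi\gamma^\top=-\Gamma$. Hence the Hermite expansion $\mathbb E[\psi|\gamma]=\sum_j\psi_j(\gamma)$ satisfies

$$\psi_0=0,\qquad\psi_1(\gamma)=-\Gamma\gamma,\qquad\sum_j\mathbb E|\psi_j|^2\le\lambda d.$$

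**Step 2: many copies.** Take $k=\lceil1/\lambda\rceil$, $D=\lceil\log_2n\rceil$ and $\varphi$ from (4). Independently of $\gamma$ and of each other, draw copies $u_l$ of $u$, standard Gaussians $\gamma_l'$, and $t_l$ uniform on $[0,1]$, for $l\le k$. Put

$$f_l=V^*u_l,\qquad\rho_l=t_l/2,\qquad\gamma_l=\rho_l\gamma+\sqrt{1-\rho_l^2}\,\gamma_l',$$

$$S=\sum_l\rho_lu_l,\qquad\Psi=\sum_l\varphi(t_l)\psi(f_l,\gamma_l).$$

Let $\mathcal F$ be the $\sigma$-field generated by $V^*S+\gamma$ and $t_1,\dots,t_k$. For each $l$,

$$V^*S+\gamma=\rho_l(f_l+\gamma_l)+\Big[\gamma-\rho_l\gamma_l+\sum_{l'\ne l}\rho_{l'}f_{l'}\Big].$$

Given $t_1,\dots,t_k$, the pair $(f_l,\gamma_l)$ has the law of $(f,\gamma)$ and is independent of the bracket. Therefore $\mathbb E[\Psi|\mathcal F]=0$.

Given $\gamma$, the summands of $\Psi$ are i.i.d. By Mehler's formula and (4), their conditional mean is

$$-\tfrac12\Gamma\gamma+\sum_{j>D}2^{-j}\Big(\int_0^1\varphi(t)t^j\,dt\Big)\psi_j(\gamma).$$

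Consequently $\mathbb E\langle\Psi,\gamma\rangle=-\frac k2\operatorname{tr}\Gamma\le-d/4$. Using $4^{-D}\le\lambda$, we also get

$$\mathbb E|\Psi|^2\le CD^8k\lambda d+k^2\big(\lambda^2d+CD^84^{-D}\lambda d\big)\le CD^8d.$$

Since $\Psi$ is orthogonal to $\mathbb E[\gamma|\mathcal F]$, Cauchy–Schwarz yields

$$\mathbb E\big|\gamma-\mathbb E[\gamma|\mathcal F]\big|^2\ge cd/D^8.\tag{8}$$

**Step 3: type.** We have $\gamma-\mathbb E[\gamma|\mathcal F]=V^*(\mathbb E[S|\mathcal F]-S)$. So the left side of (8) equals

$$\mathbb E\big\langle V\gamma,\,\mathbb E[S|\mathcal F]-S\big\rangle\le2\ell(V)(\mathbb E\|S\|^2)^{1/2}\le C\ell(V)Rk^{1/q},$$

by symmetrization and type $q$ of $E^*$. As $k\le2/\lambda$, the lemma follows. ∎

Call a symmetric bilinear form $G$ on $E$ *admissible* if $0\le G(z,z)\le\|z\|^2$ for all $z$. Such a form is a continuous kernel bounded by 1 on $\mathcal X$.

Fix $x_1,\dots,x_n\in\mathcal X$ and put $U\alpha=\sum_i\alpha_ix_i$, so that $U^*u=(u(x_i))_i$. Let $\mathcal K$ be the set of Gram matrices $(G(x_i,x_j))$ of admissible forms. It is convex, and compact by Tychonoff's theorem. We use the following standard consequence of type 2: for every matrix $Z\succeq0$,

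$$\ell(UZ^{1/2})^2\le C\max_{K\in\mathcal K}\operatorname{tr}(KZ).\tag{9}$$

To verify it, order the symmetric tensors in $E\otimes E$ as quadratic forms on $E^*$, and consider the sublinear functional

$$\mathsf p(\tau)=\inf\Big\{\sum_i\|z_i\|^2:\ \sum_iz_i\otimes z_i\succeq\tau\Big\}.$$

Let $\tau_0=\sum_{i,j}Z_{ij}x_i\otimes x_j$. Hahn–Banach gives a linear functional $G\le\mathsf p$ with $G(\tau_0)=\mathsf p(\tau_0)$. It is admissible, because $\mathsf p(z\otimes z)\le\|z\|^2$ and $\mathsf p(-z\otimes z)=0$. Monotonicity of $\ell$ and type 2 give $\ell(UZ^{1/2})^2\le C\mathsf p(\tau_0)$, which proves (9).

**Lemma 4** *There are $K\in\mathcal K$ and a map $\tilde u:\{\pm1\}^n\to E^*$ with $\|\tilde u\|\le R$ such that the following holds. For every $\|u\|\le R$ and $\mu\in[-1,1]^n$, if $Y$ is a vector of independent signs with mean $\mu$, then $\Delta=U^*(u-\tilde u(Y))$ satisfies*

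$$\mathbb E\,\Delta^\top(I+K)^{-1}\Delta\lesssim na^2+|U^*u-\mu|^2.$$

*Proof:* The left side is continuous and jointly convex in $K$ and $(U^*\tilde u(y))_y$, which range over a compact convex set. Apply the minimax theorem (Fan, 1953) to the difference of the two sides. It then suffices to prove the bound on average under an arbitrary finitely supported prior on $(u,\mu)$, with $K$ and $\tilde u$ allowed to depend on the prior.

Take $\tilde u=\mathbb E[u|Y]$, and put $\Sigma=\mathbb E\Delta\Delta^\top$ and $A^2=\mathbb E|U^*u-\mu|^2$.

**Step 1: the spectrum of the error.** Let $\xi=Y-\mu$. Then $\Delta=s+s'$, where

$$s=\mathbb E[\xi|Y]-\xi,\qquad s'=(U^*u-\mu)-\mathbb E[U^*u-\mu\,|\,Y].$$

We have $\mathbb E|s'|^2\le A^2$. Hoeffding's lemma, Jensen's inequality and Cauchy–Schwarz give $\mathbb E\exp\langle z,s\rangle\le\exp(2|z|^2)$.

Let $\Pi$ be an orthogonal projection of rank $d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Pi\Sigma\Pi$ on the range of $\Pi$, with orthonormal eigenvectors $v_i$. We claim that

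$$\lambda_j\lesssim\Big(\frac{R\,\ell(U\Pi)}j\Big)^q+\frac{A^2}j+\frac1{n^2}.\tag{10}$$

We may assume $\lambda_j\ge\max(8A^2/j,\,36/n^2)$. Let $O$ be the $n\times j$ matrix with columns $\frac16\sqrt{\lambda_j/\lambda_i}\,v_i$ for $i\le j$. Then $\|O\|\le1/6$, $\ell(UO)\le\ell(U\Pi)$, and $O^\top\Delta$ has covariance $(\lambda_j/36)I$. Lemma 3 applies to $u-\tilde u$ with $V=UO$ and the decomposition $O^\top s+O^\top s'$. This gives (10).

**Step 2: the kernel.** Let $K\in\mathcal K$ minimize $\operatorname{tr}((I+K)^{-1}\Sigma)$, and call the minimum $\kappa$. Put $M=(I+K)^{-1}$ and $Z=M\Sigma M$, the covariance of $M\Delta$. Then

$$\operatorname{tr}Z+\operatorname{tr}(KZ)=\kappa=\mathbb E\langle M\Delta,\Delta\rangle.$$

First-order optimality gives $\operatorname{tr}(K'Z)\le\operatorname{tr}(KZ)$ for all $K'\in\mathcal K$. By (9), $\ell(UZ^{1/2})^2\le C\kappa$.

Split $\mathbb E\langle M\Delta,\Delta\rangle$ along the spectrum of $Z$. Since $\operatorname{tr}\Sigma\le4R^2n\le4n^2$, the eigenvalues not exceeding $\kappa n^{-3}$ contribute at most $2\sqrt\kappa$. The others lie in $O(\log n)$ intervals of the form $(z/2,z]$. Let $\Pi$ be the spectral projection for the eigenvalues in one such interval, with rank $d\ge1$. Then

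$$zd\le2\kappa,\qquad z\,\ell(U\Pi)^2\le C\kappa.$$

By Cauchy–Schwarz in the basis $(v_j)$ and by (10), its contribution is at most

$$\sqrt z\sum_{j\le d}\sqrt{\lambda_j}\lesssim R^{q/2}\big(\sqrt z\,\ell(U\Pi)\big)^{q/2}(\sqrt{zd})^{1-q/2}d^{1/2-q/4}+(A+1)\sqrt{zd}.$$

Since $d\le n$, the right side is at most $C\sqrt\kappa\,(a\sqrt n+A)$. Summing over the intervals gives $\kappa\lesssim\sqrt\kappa\,(a\sqrt n+A)$, hence $\kappa\lesssim na^2+A^2$. ∎

*Proof of Theorem 3:* Changing constants, we may assume that there are two training samples of size $n$.

In the first sample, replace each label by an independent random sign with that label as its mean. Round each $X_i$ to the first point $x_i$ within distance $n^{-1/2}$ in a fixed dense sequence of $\mathcal X$. Only countably many designs now occur, so the choices in Lemma 4 are measurable. That lemma supplies $\tilde u$ and an admissible form $G$ with Gram matrix $K$.

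On the second sample, apply the ridge estimator of Lemma 1, with kernel $G$, to the residuals $Y-\tilde u(X)$. Call the result $\hat f$, and output $\hat m=\tilde u+\hat f$.

Fix $\|u\|\le R$, and put $\Delta=U^*(u-\tilde u)$ and $\Lambda=\Delta^\top(I+K)^{-1}\Delta$. Apply Lemma 4 conditionally on the first inputs, with $\mu_i=m(X_i)$. Rounding changes each value of $u$ by at most $R/\sqrt n$, so

$$\mathbb E\Lambda\lesssim n\big(a^2+\|m-u\|_P^2\big).\tag{11}$$

Let $\alpha=(I+K)^{-1}\Delta$ and $v=\sum_i\alpha_iG(x_i,\cdot)$. With $\mathcal H$ the RKHS of $G$,

$$\sum_i(u-\tilde u-v)(x_i)^2+\|v\|_{\mathcal H}^2=\Lambda,\qquad\|v\|_{E^*}\le\|v\|_{\mathcal H}.$$

To pass from the sample to $P$, we use Theorem 1 of Srebro et al. (2010) for the loss $t^2$. It implies that, for a class bounded by 1 with worst-case Rademacher complexity $\mathfrak R_n$, with probability at least $1-1/n$ every member $g$ satisfies

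$$\|g\|_P^2\le\frac2n\sum_ig(X_i)^2+C\Big(\mathfrak R_n^2\log^3n+\frac{\log n}n\Big).$$

The unit ball of $E^*$ has $\mathfrak R_n\le C/\sqrt n$ by type 2. By homogeneity, and allowing for the rounding, on this event

$$\|g\|_P^2\lesssim\frac1n\Big(\sum_ig(x_i)^2+\|g\|_{E^*}^2\Big)\quad\text{for all }g\in E^*.$$

In particular, $\|u-\tilde u-v\|_P^2\lesssim(\Lambda+R^2)/n$.

Condition on the first sample and apply Lemma 1 with $f=m-\tilde u$. On the event above, the conditional expectation of $|\hat Q(\hat m-m)|$ is

$$\lesssim\|m-u\|_P+\sqrt{(\Lambda+R^2)/n}.$$

Off the event, the choice $v=0$ bounds it by $CR$, which contributes $CR/n$ overall. Take expectations using (11), add $\mathbb E|\hat Qm-Qm|\le n^{-1/2}$, and take the infimum over $u$. ∎

### 4.5. The extreme case

The limit $q\to1$ corresponds to $\ell_1$-bounded coefficients. Here a different argument gives the rate up to constants.

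**Theorem 4** *Let $E=\ell_\infty^p$ with $n^{12}\le p\le e^n$, and let $\theta=\infty$. Mean matching has risk at most $C(\log p/n)^{1/2}$, whereas*

$$c\Big(\frac{\log p}n\Big)^{1/4}\le\mathcal R_n(\ell_\infty^p,\infty)\le C\Big(\frac{\log p}n\Big)^{1/4}.$$

*Moreover, every rule has an instance on which $|Q\hat m-Qm|\ge c(\log p/n)^{1/4}$ with probability at least $c$. The constants depend only on $B$.*

*Proof:* The linear functions with $\ell_1$ norm at most 1 have Rademacher complexity $O(\sqrt{\log p/n})$. Using this to bound $\hat L$ in Section 2.2 proves the claim for mean matching. By symmetrization and contraction, least squares over this class satisfies $\mathbb E\|\hat m-m\|_P^2\le C\sqrt{\log p/n}$. Cauchy–Schwarz then gives the plug-in upper bound. By Jensen's inequality, it remains to prove the statement in probability.

**Step 1: the instances.** Let $b^2=\log p/(10n)$, and let $k$ be the largest odd integer not exceeding $1/(2b)$. Then $1/(6b)\le k\le\sqrt n$. Choose $I_1,\dots,I_k$ independently and uniformly from $k$ disjoint blocks of $\lfloor p/k\rfloor$ coordinates. On the cube $\{\pm1\}^p$, put

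$$m(x)=b\sum_lx_{I_l},\qquad h=\operatorname{sign}m.$$

Labels are signs with mean $m$. Write $\langle\cdot\rangle$ for the uniform average over the cube. The number $\bar m=\langle|m|\rangle$ is deterministic, and Khintchine's inequality gives $\bar m\ge b\sqrt{k/2}\ge c(\log p/n)^{1/4}$.

Let $N=100n^2$ and $\tau=2n/N$. Draw independent uniform points $Z_1,\dots,Z_N$ of the cube. Draw independent masses $w_j\in\{1,2\}$, the value $w$ having probability proportional to $e^{\tau w}$. Let $P\propto\sum_jw_j\delta_{Z_j}$. Generate the training sample from counts $\nu_j\sim{\rm Poisson}(\tau w_j)$, as in Section 4.3.

With probability at least $1/2$, every count is at most 1 and their sum lies in $[n,5n]$. Condition on such counts. The training inputs are now i.i.d. uniform. The unseen points, those with $\nu_j=0$, are i.i.d. uniform and independent of $(I,\hat m)$. The masses are independent of each other and of $(Z,I,\hat m)$, with probabilities proportional to $w^{\nu_j}$.

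Thus $\zeta_j=5-3w_j$ has mean 0 at seen points and mean $1/2$ at unseen points. Define

$$T=\frac1N\sum_j\zeta_jh(Z_j)(\hat m-m)(Z_j),$$

$$S=\frac1N\sum_{j:\nu_j=0}h(Z_j)\hat m(Z_j),\qquad S'=\frac1N\sum_{j:\nu_j=0}|m(Z_j)|.$$

Then $\mathbb E[T\mid Z,I,\hat m]=(S-S')/2$. By Chebyshev's inequality, $S'/\bar m\to1$ in probability.

**Step 2: the sample cannot predict $h$.** Let $g$ be any function on the cube, bounded by 1, that is computed from the training sample and the rule's randomness. Let $\omega_j$ be the sum of its squared Fourier–Walsh coefficients over the sets with least element $j$. Then $\sum_j\omega_j\le1$. Since $h$ has mean zero and depends only on the coordinates $I_l$,

$$\langle hg\rangle^2\le\sum_l\omega_{I_l}.$$

Fix all indices except $I_l$, and compare the law of the sample with its law when the $l$-th term of $m$ is deleted. As $|m|\le1/2$, the likelihood ratio has second moment at most $(1+4b^2/3)^n\le p^{2/15}$. Under the reference law $g$ is independent of $I_l$, so $\omega_{I_l}^2$ has mean at most $2k/p$. Cauchy–Schwarz now gives

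$$N^2\,\mathbb E\langle hg\rangle^2\le N^2kp^{1/15}\sqrt{2k/p}\le Cn^{19/4}p^{-13/30}\to0.\tag{12}$$

**Step 3: conclusion.** Put $s=\pi/(2\bar m)$ and $g=\sin(s\hat m/N)$. If $N'$ points are unseen, then

$$\mathbb E[e^{isS}\mid I,\hat m]=\big(\langle\cos(s\hat m/N)\rangle+i\langle hg\rangle\big)^{N'}.$$

The base lies in the unit disc, so the imaginary part is at most $N|\langle hg\rangle|$ in absolute value. By (12), $\mathbb E\sin(sS)\to0$.

Whenever $|S-\bar m|\le\bar m/3$, we have $\sin(sS)\ge\sqrt3/2$. This event therefore has probability at most $0.54+o(1)$, and so $|S-S'|\ge\bar m/4$ with probability at least $0.4$.

Given $(Z,I,\hat m)$, the variable $T$ is affine in independent bounded variables whose variances are bounded below. Its fourth moment is thus at most a constant times its squared second moment. By the Paley–Zygmund inequality, $|T|\ge\bar m/16$ with probability at least $c$.

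Remove the conditioning on the counts. There must be a fixed $(Z,w,I)$ for which $|T|\ge\bar m/16$ with probability at least $c$ under i.i.d. sampling. For these parameters, $T=P(h'(\hat m-m))$ with a fixed function $|h'|\le4$. By Lemma 2, one of two fixed test laws has error at least $\eta\bar m/64$ with probability at least $c/2$. ∎

Theorem 4 also holds for two-layer networks, meaning the absolutely convex hull of the units $x\mapsto\max(\langle v,x\rangle,0)$ with $\|v\|_1\le1$, when the means of these units are matched. This class contains the hard functions, whose $\ell_1$ norm is at most $1/2$. By contraction its Rademacher complexity is $O(\sqrt{\log p/n})$, which is all that the upper bounds use.

### 4.6. Discussion

For a well-specified model, the numbers of labels that give accuracy $\epsilon$ are as follows, up to logarithmic factors.

| Coefficients bounded in | Mean matching | Best plug-in rule |
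|---|---|---|
| an RKHS | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\ell_q$, $L_q$ or $S_q$, with $1<q<2$ | $\epsilon^{-2}$ | $\epsilon^{-4/q}$ |
| $\ell_1$, in high dimension | $\epsilon^{-2}$ | $\epsilon^{-4}$ |

Three comments complete the comparison.

1. The gap appears for every fixed $B>1$, so it needs neither poor overlap nor a large shift. More test inputs do not reduce it, because the lower bounds hold for $Q\hat m$ itself.
2. Yu & Szepesvári bound the plug-in error by the $L^2$ error of the predictor. Theorem 3 beats the resulting exponent $1/4$ in every fixed space of type 2 when $\theta=\infty$. Theorem 4 shows that their step loses only a constant for $\ell_1$-bounded regression.
3. Their results are confidence bounds of the form $\epsilon\sqrt{\log(C/\delta)}$, valid for all $\delta$. Such bounds integrate to bounds on the risk, so our lower bounds also apply to plug-in guarantees of this form.

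## 5. Conclusion

In an infinite-dimensional feature space of type 2, mean matching estimates a test mean at rate $n^{-\frac\theta{2(\theta+2)}}$. The best rate obtainable by averaging a predictor trained without the test inputs is $n^{-\frac{q\theta}{4(\theta+q)}+o(1)}$. Thus the advantage of mean matching proposed by Yu & Szepesvári (2012) is polynomial whenever the cotype index exceeds 2, and the plug-in exponent depends on the space only through that index.

The rule of Theorem 3 comes from a minimax argument and uses $\theta$ to choose its radius, whereas mean matching is a convex program that does not use $\theta$. We leave open whether an efficient and adaptive plug-in rule attains the same exponent in general, and what the exact logarithmic factors are for $1<q<2$.
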